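# Nearly Stable Interconnections Between Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interconnection network design game of Moradi Shahrivar and Sundaram, each node of a network $G_1$ buys edges to a network $G_2$ in order to be close to the nodes it depends on. They proved that a pure Nash equilibrium exists when $G_2$ has a spanning star and every player depends on all of $G_2$, and they asked about other networks. We construct approximate pure equilibria, in polynomial time, for all networks, all dependencies and all player-specific edge costs. Approximation is measured on a player's cost, which is its expenditure on edges plus the benefit it loses to distance. For convex benefit functions that decay to zero, and for the sum of distances, no player can reduce its cost by more than a factor of $\sqrt5$. For arbitrary nonincreasing benefit functions the factor is $2$, provided that distances after a deviation are multiplied by $3$. This factor of $2$ is optimal: no smaller one can be guaranteed with any constant multiplier, even when all players share one convex benefit function.

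## I. Introduction

Power, communication and transportation networks rely on one another, and the placement of the links between them affects how well they function [2]. These links are often built by independent operators. Models of strategic network formation [3], [4] ask whether such operators can settle on a set of links that none of them wants to change.

Moradi Shahrivar and Sundaram [1] posed this question for two networks that already exist. In their *interconnection network design game* (INDG), every node of $G_1$ is a player with its own edge cost, benefit function and set of required nodes in $G_2$. They showed that best responses are NP-hard to compute. They also constructed a pure Nash equilibrium under two assumptions: some node of $G_2$ is adjacent to all the others, and every player requires all of $G_2$. A player then only has to choose between building nothing, building to the hub, and building to every node. Networks $G_2$ of arbitrary structure were left open.

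Two difficulties arise without these assumptions. First, each player faces a facility location problem whose solution can be made redundant by the other players' purchases. Second, shortest paths may cross between the networks many times, so the purchases also change the distances in which these problems are posed.

In this paper we show that every instance is nevertheless within constant factors of stability, where the factors apply to the players' costs as defined in Section III. None of the existence results restricts $G_1$, $G_2$, the dependencies or the edge costs, and the players may have different benefit functions.

- For arbitrary nonincreasing benefit functions, there is a $2$-approximate equilibrium with *stretch* $3$, meaning that deviations are evaluated with their distances tripled (Theorem 2). There is also an outcome in which each player's utility is at least what any deviation would earn if its distances and edge costs were tripled.
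- For convex benefit functions that decay to zero, such as the geometric benefits of [3], no stretch is needed: there is a $\sqrt5$-approximate equilibrium in the usual sense. The same holds for the sum of distances (Theorem 3).
- No factor below $2$ can be guaranteed, whatever constant stretch is allowed (Theorem 1).

Thus $2$ is the exact threshold for existence with bounded stretch. Both constructions run in polynomial time, despite the hardness of best responses.

We begin with the lower bound. We then show that one extra edge per builder, to an arbitrary common node, removes the second difficulty above. Finally, we give two facility location algorithms whose guarantees hold for all players at once and cover the cost of that edge.

## II. Definitions

All networks are finite, undirected and unweighted, and they may be disconnected. We write $d_G(u,v)$ for the distance between nodes $u$ and $v$ in $G$, and $d_G(u,R)=\min_{v\in R}d_G(u,v)$ for a set of nodes $R$. These quantities are $\infty$ if there is no path or if $R$ is empty. We write $a^+=\max\{a,0\}$.

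The two given networks are $G_1$, with nodes $V_1=\{x_1,\dots,x_n\}$, and $G_2$, with nodes $V_2=\{y_1,\dots,y_m\}$. We abbreviate $d_{G_2}$ to $d$.

## III. Interconnection Network Design Game

**Definition 1 ([1]).** In an INDG, player $P_i$ is located at $x_i$. It has a dependency set $I_i\subseteq V_2$, an edge cost $c_i>0$, and a nonincreasing benefit function $b_i:\{1,2,\dots,\infty\}\to\mathbb R_{\ge0}$ with $b_i(\infty)=0$. Its action is a set $W_i\subseteq V_2$, to whose members it builds edges from $x_i$. For a profile $W=(W_1,\dots,W_n)$, let $d_i(y\mid W)$ be the distance from $x_i$ to $y$ in the union of $G_1$, $G_2$ and all built edges. The utility of $P_i$ is
$$u_i(W)=\sum_{y\in I_i}b_i(d_i(y\mid W))-c_i|W_i|.$$

No positive fraction of the best response utility can be guaranteed in general (Remark 1). We therefore measure approximation on costs, as is customary for network creation games [15]. Fix a reference value $b_i(0)\ge b_i(1)$ and define the *loss function* $f_i(k)=b_i(0)-b_i(k)$. The *cost* of $P_i$ is
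$$C_i(W)=c_i|W_i|+\sum_{y\in I_i}f_i(d_i(y\mid W)).$$
Since $C_i=|I_i|b_i(0)-u_i$, costs and utilities describe the same game.

More generally, we allow any nondecreasing loss function that has $f_i(0)=0$ and is finite at finite arguments. Real arguments are rounded down. We call $f_i$ *concave* if the increments $f_i(k+1)-f_i(k)$ are nonincreasing for $k\ge0$ and $f_i(\infty)=\lim_{k\to\infty}f_i(k)$.

**Example 1.** A convex benefit function that decays to zero has a concave loss whenever $b_i(0)\ge2b_i(1)-b_i(2)$. For instance, the benefit $\xi^k$ of [3], with $0<\xi<1$, gives $f_i(k)=1-\xi^k$. The sum of distances corresponds to the concave loss $f_i(k)=k$. The threshold benefits of [1, Remark 1] are generally not convex.

**Definition 2.** Let $\alpha,\gamma,\beta\ge1$. A profile $W$ is an *$(\alpha,\gamma)$-equilibrium with stretch $\beta$* if, for every player $P_i$ and every $T\subseteq V_2$,
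$$C_i(W)\le\alpha c_i|T|+\gamma\sum_{y\in I_i}f_i\big(\beta\,d_i(y\mid T,W_{-i})\big).\tag{1}$$
If $\alpha=\gamma$, we call it an *$\alpha$-approximate equilibrium with stretch $\beta$*. We omit the stretch when $\beta=1$, which gives the usual notion of an approximate pure Nash equilibrium.

Raising $b_i(0)$ only weakens (1), so the strongest requirement is obtained with $b_i(0)=b_i(1)$. For statements about running time, the input lists the costs $c_i$ and the values $f_i(k)$ for $k\le3(n+m)$ and $k=\infty$. All finite values are rational.

## IV. Limits on Stability

### A. A Lower Bound of Two

**Theorem 1.** *For all $1\le\alpha<2$ and $\gamma,\beta\ge1$, there is an INDG with no $(\alpha,\gamma)$-equilibrium with stretch $\beta$. All of its players have the benefit function $(M-k)^+$, with concave loss $\min\{k,M\}$, for one constant $M$.*

*Proof.* Let $K=\lceil\beta\gamma\rceil$ and $H=16K$. Choose an integer $c$ with $c>K(H+1)$ and $(2-\alpha)c>K$. Set $M=2c$ and $c'=4KM$, and choose $m$ with $mH\ge8c'$.

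The network $G_2$ consists of $m$ isolated nodes. The network $G_1$ has $n=m+H$ nodes, forming a clique on $x_1,\dots,x_m$ and a path $x_{m+1}\cdots x_n$. The node $x_{m+1}$ is adjacent to the whole clique, so $x_n$ is at distance $H$ from each clique node. For $j\le m$, player $P_j$ has $I_j=\{y_j\}$ and edge cost $c$. Player $P_n$ has $I_n=V_2$ and edge cost $c'$. The remaining players have edge cost $c$ and no dependencies.

Suppose that $W$ satisfies (1). The common loss $f$ satisfies $\gamma f(\beta k)\le Kf(k)$. Taking $T=\emptyset$ shows that the players without dependencies build nothing.

For $j\le m$, the deviation $T=\{y_j\}$ gives
$$C_j(W)\le\alpha c+K<2c=M.$$
Hence $P_j$ builds at most one edge, and some player builds an edge to $y_j$. If a player other than $P_j$ does so, the deviation $T=\emptyset$ gives $C_j(W)\le K(H+1)<c$, so $W_j=\emptyset$. Otherwise $W_j=\{y_j\}$. It follows that every $y_j$ has exactly one incident edge, built by $P_j$ or by $P_n$.

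Let $t=|W_n|$. Then
$$C_n(W)=t(c'+1)+(m-t)(H+1)\ge\max\{tc',mH\}.$$
If $t<m$, let $P_n$ deviate to a single node $y_l\notin W_n$. It then reaches $y_l$ directly, and every other $y_j\notin W_n$ along $x_ny_lx_lx_jy_j$. If $t=m$, let it deviate to $\emptyset$. In both cases (1) gives
$$C_n(W)\le2c'+4Km+KMt\le\frac{mH}4+\frac{mH}4+\frac{tc'}4\le\frac34C_n(W),$$
a contradiction. ∎

In this instance $P_n$ needs a point of entry to the clique, but any entry that it uses becomes redundant for its owner. The difficulty disappears if one clique player keeps a second edge. This observation motivates Section V.

**Remark 1.** For every $\varepsilon\in(0,1]$, some INDG has no profile in which $u_i(W)\ge\varepsilon\max_Tu_i(T,W_{-i})$ for all $i$. Use the networks and dependencies above with $m=2$ and $H=4$. Give $P_1$ and $P_2$ benefit $1$ at all finite distances and edge cost $1-\varepsilon/3$. Give $P_n$ benefit $1$ up to distance $4$, benefit $0$ beyond it, and edge cost $3/2$.

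In such a profile, the players without dependencies build nothing. For $j\le2$, player $P_j$ has positive utility, so it builds at most one edge and reaches $y_j$. It builds nothing if another player builds to $y_j$. As before, each $y_j$ therefore has one edge, built by $P_j$ or $P_n$. Thus $u_n(W)=-|W_n|/2$, which forces $W_n=\emptyset$. But then $P_n$ earns $0$, whereas a single edge would earn it $1/2$.

### B. Complexity

For general benefit functions, efficient algorithms cannot avoid stretch.

**Proposition 1.** *Fix $\alpha,\gamma\ge1$ and $1\le\beta<2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes an $(\alpha,\gamma)$-equilibrium with stretch $\beta$ in every one-player INDG.*

*Proof.* Set Cover is NP-hard to approximate within any constant factor [9]. Take an instance with $N$ nonempty sets and optimum $k^*$, and fix an integer $r$ with $\beta(r+1)\le2r$. Form $G_2$ by joining each set to each of its elements by a separate path of length $r$. The player depends on the elements and has edge cost $1$. Its loss is $0$ up to distance $2r$ and $\lceil\alpha\rceil N+1$ beyond that.

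Deviating to an optimal cover in (1) gives $C_1(W)\le\alpha k^*$. Hence $|W_1|\le\alpha k^*$, and every element is within distance $2r-1$ of $W_1$ in $G_2$. Each $v\in W_1$ lies on one of the paths from some set, and every element within distance $2r-1$ of $v$ belongs to that set. These sets form a cover of size at most $\alpha k^*$. ∎

## V. Reduction to Facility Location

Fix an arbitrary node $y^*\in V_2$. It need not be central, and it may be isolated. A *plan* assigns a set $Q_i\subseteq V_2$ to each player. We write
$$Q_0=\{y^*\},\qquad Q=\bigcup_{j=0}^nQ_j,\qquad Q_{-i}=\bigcup_{0\le j\le n,\ j\ne i}Q_j,$$
$$\delta_i(y,T)=\min\{d(y,T),\,1+d(y,Q_{-i})\}.$$
The next lemma reduces the construction of an equilibrium to a condition that does not involve $G_1$.

**Lemma 1.** *Suppose that $f_i(2k)\le\gamma f_i(\beta k)$ for all $i$ and $k$. Suppose also that a plan satisfies*
$$c_i(|Q_i|+1)+\sum_{y\in I_i}f_i\big(2+\delta_i(y,Q_i)\big)\le\alpha c_i|T|+\gamma\sum_{y\in I_i}f_i\big(\beta(1+\delta_i(y,T))\big)\tag{2}$$
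*for all $i$ and all $T\subseteq V_2$ with $Q_i\cup T\ne\emptyset$. Then an $(\alpha,\gamma)$-equilibrium with stretch $\beta$ can be computed from the plan in polynomial time.*

*Proof.* For $h\in\{0,\dots,n-1,\infty\}$, let
$$U_i(h)=\sum_{y\in I_i}f_i\big(h+2+\delta_i(y,Q_i)\big).$$
Let $r_i$ be the largest such $h$ with $U_i(h)\le c_i+U_i(0)$. Call a player, and its node, *active* if it builds an edge. Starting with no edges, proceed as follows.

1. Set $W_i=Q_i\cup\{y^*\}$ for every player with $Q_i\ne\emptyset$.
2. Visit the other players in nondecreasing order of $r_i$. Set $W_i=\{y^*\}$ if the distance in $G_1$ from $x_i$ to the currently active nodes exceeds $r_i$. Otherwise leave $W_i=\emptyset$.

Step 2 uses the ordering by radius from [1, Theorem 2].

Let $h_i\ge1$ be the final distance in $G_1$ from $x_i$ to the other active nodes. We claim that a player with $Q_i=\emptyset$ is active if and only if $h_i>r_i$. If it remained inactive, this distance was already at most $r_i$ when it was visited. If it became active, every earlier active node is at distance greater than $r_i$, and every later one, $x_j$, is at distance greater than $r_j\ge r_i$. This proves the claim.

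We first bound the costs under $W$. An active node reaches its own set $Q_i$ in one hop. It reaches every node of $Q$ in at most three hops, by way of $y^*$. Hence $C_i(W)\le c_i|W_i|+U_i(0)$ for an active player, and $C_i(W)\le U_i(h_i)$ for an inactive one. By the claim and the definition of $r_i$,
$$C_i(W)\le c_i(|Q_i|+1)+U_i(0)\quad\text{for all }i,\tag{3}$$
$$C_i(W)\le U_i(h_i)\quad\text{if }Q_i=\emptyset.\tag{4}$$

Now let $P_i$ deviate to $T$. Consider the last built edge $(x_j,v)$ on a path from $x_i$ to $y\in V_2$. The rest of the path lies in $G_2$. If $j=i$, then $v\in T$. Otherwise $v\in Q_{-i}$, and the path takes at least two hops to reach $v$. Therefore
$$d_i(y\mid T,W_{-i})\ge1+\delta_i(y,T).$$
Together with (2) and (3), this proves (1) unless $Q_i=T=\emptyset$.

In that remaining case, a path from $x_i$ takes at least $h_i$ hops in $G_1$ before its first built edge. Thus
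$$d_i(y\mid\emptyset,W_{-i})\ge h_i+\delta_i(y,\emptyset)\ge2,$$
and so $h_i+2+\delta_i(y,\emptyset)\le2d_i(y\mid\emptyset,W_{-i})$. Inequality (1) now follows from (4) and the assumption on $f_i$. ∎

## VI. Approximate Equilibria for Arbitrary Benefit Functions

We can now match the lower bound of Theorem 1.

**Theorem 2.** *For every $\alpha\in[2,3]$, every INDG has an $\big(\alpha,\frac2{\alpha-1}\big)$-equilibrium with stretch $3$. For rational $\alpha$, it can be computed in polynomial time. In particular:*

1. *there is a $2$-approximate equilibrium with stretch $3$;*
2. *there is a profile $W$ such that, for all $i$ and $T\subseteq V_2$,*
$$u_i(W)\ge\sum_{y\in I_i}b_i\big(3\,d_i(y\mid T,W_{-i})\big)-3c_i|T|.$$

*Proof.* Let $\gamma=2/(\alpha-1)\ge1$, $F_i=(\alpha-1)c_i$ and $g_i(r)=f_i(3r+3)$.

We first express the loss as a sum of penalties. For each $y\in I_i$ and $0\le r\le m-1$, give $P_i$ the ball $B(y,r)=\{v\in V_2:d(y,v)\le r\}$. Balls with different indices are regarded as distinct. The penalty of $B=B(y,r)$ is $p_B=g_i(r+1)-g_i(r)$ if $r<m-1$, and $p_B=g_i(\infty)-g_i(m-1)$ if $r=m-1$. By telescoping, for every $R\subseteq V_2$,
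$$f_i(3+3d(y,R))=g_i(0)+\sum_{r:\,d(y,R)>r}p_{B(y,r)},\tag{5}$$
$$f_i(3+d(y,R))\le g_i(\lceil d(y,R)/3\rceil)=g_i(0)+\sum_{r:\,d(y,R)>3r}p_{B(y,r)}.\tag{6}$$

We construct a plan in two steps. The first is a dual ascent in the manner of [5], [6]. The second applies the separation rule of [7] to all players together.

1. Each player $P_i$ starts with $z_B=0$ for all of its balls and visits them in nondecreasing order of radius. It raises $z_B$ as far as possible, subject to $z_B\le p_B$ and to $\sum_{B'\ni v}z_{B'}\le F_i$ for every $v\in V_2$. The sum is over its own balls. If this sum first reaches $F_i$ while a ball of radius $r$ is visited, call $(i,v)$ *tight* and set $\rho_i(v)=r$.
2. Start with $Q_1=\dots=Q_n=\emptyset$, so that $Q=\{y^*\}$. Visit the tight pairs of all players in nondecreasing order of $\rho_i(v)$. Add $v$ to $Q_i$ if $d(v,Q)>2\rho_i(v)$ for the current set $Q$.

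The sets $Q_0,\dots,Q_n$ are disjoint. By the ordering in step 2, each $v\in Q_i$ is at distance greater than $2\rho_i(v)$ from every other node of the final set $Q$, including those added later.

Fix $P_i$. Let $\mathcal A$ consist of its balls that meet $Q_i$ and have $z_B>0$. If such a ball contains $v\in Q_i$, its radius is at most $\rho_i(v)$, so it contains no other node of $Q$. Hence no ball of $\mathcal A$ meets $Q_{-i}$, and $\sum_{B\in\mathcal A}z_B=F_i|Q_i|$.

Let $\mathcal U$ consist of its balls $B(y,r)$ with $d(y,Q)>3r$. These balls do not meet $Q$. We claim that they satisfy $z_B=p_B$. Otherwise $B$ contains a node $v$ such that $(i,v)$ is tight and $\rho_i(v)\le r$. Step 2 then ensures $d(v,Q)\le2r$, and so $d(y,Q)\le3r$, a contradiction.

For any $T\subseteq V_2$, the balls of $P_i$ that meet $T$ have total $z$-value at most $F_i|T|$. Consequently,
$$F_i|Q_i|+\sum_{B\in\mathcal U}p_B=\sum_{B\in\mathcal A\cup\mathcal U}z_B\le F_i|T|+\sum_{B:\,B\cap(T\cup Q_{-i})=\emptyset}p_B.$$
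Define
$$\Lambda=\sum_{y\in I_i}f_i(3+d(y,Q)),\qquad\Lambda_T=\sum_{y\in I_i}f_i(3+3d(y,T\cup Q_{-i})).$$
By (5) and (6), the preceding inequality gives $F_i|Q_i|+\Lambda\le F_i|T|+\Lambda_T$.

If $Q_i\ne\emptyset$, we use $\gamma F_i=2c_i$ to obtain
$$c_i(|Q_i|+1)+\Lambda\le\gamma(F_i|Q_i|+\Lambda)\le2c_i|T|+\gamma\Lambda_T.$$
If $Q_i=\emptyset$ and $T\ne\emptyset$, then
$$c_i+\Lambda\le c_i+F_i|T|+\Lambda_T\le\alpha c_i|T|+\gamma\Lambda_T.$$
Since $2+\delta_i(y,Q_i)\le3+d(y,Q)$ and $\delta_i(y,T)\ge d(y,T\cup Q_{-i})$, inequality (2) holds with $\beta=3$. We also have $f_i(2k)\le\gamma f_i(3k)$, so Lemma 1 applies.

There are at most $nm^2$ balls, so the construction takes polynomial time. The two particular statements are the cases $\alpha=2$ and $\alpha=3$. ∎

**Corollary 1.** *Let $\alpha\ge1$. There is a constant $\beta$ such that every INDG has an $\alpha$-approximate equilibrium with stretch $\beta$ if and only if $\alpha\ge2$.*

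## VII. Approximate Equilibria for Convex Benefit Functions

A concave loss satisfies $f_i(3k)\le3f_i(k)$, so Theorem 2 already yields a $6$-approximate equilibrium without stretch. A different algorithm brings the factor down to $\sqrt5\approx2.236$.

**Theorem 3.** *For every $\alpha\in[2,3]$, every INDG with concave loss functions has an $\big(\alpha,1+\frac4{\alpha+1}\big)$-equilibrium. In particular, it has a $\sqrt5$-approximate pure Nash equilibrium and a $(2,7/3)$-equilibrium. Both can be computed in polynomial time.*

Throughout this section, let
$$\mu=\frac4{\alpha+1}\in[1,4/3],\qquad\gamma=1+\mu,\qquad F_i=(\alpha-1)c_i.$$

### A. The Algorithm

Let $g_i(k)=f_i(1+k)-f_i(1)$. On $\{0,\dots,m,\infty\}$, this function is a nonnegative combination of functions of the form $\min\{k,M\}$. Explicitly, with $\sigma_l=g_i(l)-g_i(l-1)$,
$$g_i(k)=\sum_{l=1}^{m-1}(\sigma_l-\sigma_{l+1})\min\{k,l\}+\sigma_m\min\Big\{k,\ m+\frac{g_i(\infty)-g_i(m)}{\sigma_m}\Big\},\tag{7}$$
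where the last term is omitted if $\sigma_m=0$.

A *site* of $P_i$ is a pair $(i,v)$ with $v\in V_2$. There is one additional site, $(0,y^*)$. Define
$$\Delta\big((i,v),(j,v')\big)=d(v,v')+\mathbf 1[i\ne j].$$
This function satisfies the triangle inequality. For each $y\in I_i$ and each term $w\min\{k,M\}$ of (7) with $w>0$, give $P_i$ a *request* $a$. The request is located at $(i,y)$ and has weight $w_a=w$ and cap $M_a=M$, which may be infinite.

The algorithm is a version of the greedy algorithm of [8], run for all players on one clock. It maintains a set $Z$ of open sites. At time $t$, the *level* of request $a$ is
$$\ell_a=\min\{t,\Delta(a,Z),M_a\}.$$
A site $s$ is *available* if $\Delta(s,Z)>t$. The *offer* for a site $s$ of $P_i$ is $\sum_aw_a(\ell_a-\mu\Delta(a,s))^+$, summed over the requests of $P_i$ only.

1. Start with $Z=\{(0,y^*)\}$ and increase $t$ continuously from $0$.
2. When an available site $s$ of some player $P_i$ has offer $F_i$, open it. Each request $a$ of $P_i$ *pays* $(\ell_a-\mu\Delta(a,s))^+$, computed just before the opening. Open sites one at a time, updating levels and availability after each.
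3. When no further site can ever open, set $Q_i=\{v:(i,v)\in Z\}$.

Offers grow continuously between openings and cannot increase at an opening. Hence the offer for an available site of $P_i$ never exceeds $F_i$. Every site of a player is initially available, and a site that loses availability never regains it.

There are at most $nm$ openings. Between them, each offer is piecewise linear in $t$, with polynomially many pieces determined by the input and by $Z$. The next opening can therefore be computed exactly in polynomial time when $\alpha$ is rational, and also when $\alpha=\sqrt5$ by working in $\mathbb Q(\sqrt5)$.

### B. Properties of the Payments

For the analysis, let the clock run forever. For a request $a$ of $P_i$, define:

- $\hat\ell_a$, the supremum of its levels;
- $\ell_a^*=\min\{\Delta(a,Z),M_a\}$, its limiting level, where $Z$ is the final set;
- $p_a$, its total payment;
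- $q_a$, its first positive payment, or $0$ if it makes none;
- $e_a=\min\{\Delta(a,Z_{-i}),M_a\}$, where $Z_{-i}$ is the final set of open sites that do not belong to $P_i$.

When $a$ makes a positive payment for $s$, its level falls to $\Delta(a,s)<t$ and never rises again. Since $\mu\ge1$, the payment is at most the fall in level. Thus, from its first positive payment onward, the payments of $a$ during any period are bounded by the decrease of its level during that period. In particular,
$$p_a+\ell_a^*\le\hat\ell_a.\tag{8}$$

The first lemma limits what a player can gain by opening a different site.

**Lemma 2.** *For every site $s$ of $P_i$ and every set $R$ of requests of $P_i$,*
$$\sum_{a\in R}w_a\hat\ell_a\le F_i+\gamma\sum_{a\in R}w_a\Delta(a,s).$$

*Proof.* We may assume that $\Delta(a,s)<\infty$ for all $a\in R$.

If $s$ remains available forever, then $\Delta(s,Z)=\infty$ throughout. Each $a\in R$ then has level $\min\{t,M_a\}$. The offer for $s$ stays at most $F_i$, and letting $t\to\infty$ proves the lemma in this case.

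Otherwise, $s$ loses availability at some time $\theta$. If an opening causes this, consider the state just before that opening. If not, consider the state when the clock first reaches $\theta$. In the chosen state, $\Delta(s,Z)\ge\theta$ and the offer for $s$ is at most $F_i$. In all later states, $\Delta(s,Z)\le\theta$.

Let $\ell_a$ denote the levels in the chosen state. We show that $\hat\ell_a\le\ell_a+\Delta(a,s)$ in each of three cases.

- If $\ell_a=M_a$, then $\hat\ell_a=\ell_a$.
- If $\ell_a=\theta$, then earlier levels are at most $\theta$, and later levels are at most $\Delta(a,s)+\theta$.
- If $\ell_a=\Delta(a,Z)<\theta$, then the level never exceeds $\theta$, and $\theta\le\Delta(s,Z)\le\Delta(a,s)+\ell_a$.

Hence $\hat\ell_a-\gamma\Delta(a,s)\le\ell_a-\mu\Delta(a,s)$. The weighted sum of the right side over $R$ is at most the offer for $s$, and therefore at most $F_i$. ∎

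The second lemma shows that the other players' sites, including those opened later, cannot make a player's payments excessive. The first payment is counted twice, which will pay for the edge to $y^*$.

**Lemma 3.** *Every request $a$ satisfies*
$$\frac{p_a+q_a}{\alpha-1}+\ell_a^*\le\gamma e_a.\tag{9}$$

*Proof.* Let $a$ belong to $P_i$. If it never pays, (9) follows from $\ell_a^*\le e_a$. Otherwise, let $L$ be its level just before its first positive payment. If $L\le e_a$, the left side of (9) is at most $2p_a+\ell_a^*\le2L\le\gamma e_a$.

Suppose that $e_a<L$. Since $L\le M_a$, we have $e_a=\Delta(a,z)$ for some $z\in Z_{-i}$. This site opens after the first payment of $a$, for otherwise $L\le e_a$. In particular, it opens at a time $t\ge L$.

Let $s$ be the last site for which $a$ makes a positive payment before $z$ opens, and let $\lambda=\Delta(a,s)$. Since $z$ is available when it opens,
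$$L\le t<\Delta(z,s)\le e_a+\lambda.$$
Let $\ell$ be the level of $a$ just before $s$ opens. The earlier payments of $a$ total at most $L-\ell$, and its payment for $s$ is $\ell-\mu\lambda$. Put $\eta=\min\{\lambda,e_a\}$. The total $A$ that $a$ pays before $z$ opens then satisfies
$$q_a\le A\le L-\mu\lambda\le e_a-(\mu-1)\eta.$$
Once $z$ is open, the level of $a$ is at most $\eta$. Hence $(p_a-A)+\ell_a^*\le\eta$. Since $\alpha-1\ge1$, the left side of (9) is at most
$$\frac2{\alpha-1}\big(e_a-(\mu-1)\eta\big)+\eta.$$
This expression is affine in $\eta\in[0,e_a]$, so it suffices to check the endpoints. At $\eta=0$ it is at most $2e_a\le\gamma e_a$. At $\eta=e_a$ it equals $\gamma e_a$, because
$$\frac{2(2-\mu)}{\alpha-1}=\frac4{\alpha+1}=\mu.\qquad∎$$

### C. Proof of Theorem 3

Fix $P_i$. All sums over $a$ below run over its requests. For $T\subseteq V_2$, equation (7) gives
$$D_i(T):=\sum_{y\in I_i}g_i(\delta_i(y,T))=\sum_aw_a\min\{e_a,\Delta(a,\{i\}\times T)\}.$$
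In particular, $D_i(Q_i)=\sum_aw_a\ell_a^*$ and $D_i(\emptyset)=\sum_aw_ae_a$. We also have $\sum_aw_ap_a=F_i|Q_i|$. We claim that, whenever $Q_i\cup T\ne\emptyset$,
$$c_i(|Q_i|+1)+D_i(Q_i)\le\alpha c_i|T|+\gamma D_i(T).\tag{10}$$

Suppose first that $T=\emptyset$, so $Q_i\ne\emptyset$. Every positive payment for the first site opened by $P_i$ is the first payment of its request. Hence $\sum_aw_aq_a\ge F_i$. Multiplying (9) by $w_a$ and summing gives (10).

Now suppose that $T\ne\emptyset$, and let $\pi_a=\ell_a^*+p_a/(\alpha-1)$. We have $\pi_a\le\hat\ell_a$ by (8), and $\pi_a\le\gamma e_a$ by (9). Use the second bound for the requests with $e_a\le\Delta(a,\{i\}\times T)$. Group the other requests by a nearest site in $\{i\}\times T$, and apply the first bound and Lemma 2 to each group. This yields
$$c_i|Q_i|+D_i(Q_i)=\sum_aw_a\pi_a\le F_i|T|+\gamma D_i(T).$$
Adding the inequality $c_i\le c_i|T|$ gives (10).

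Finally, concavity and $f_i(0)=0$ imply that $f_i$ is subadditive. Therefore
$$f_i(2+k)\le2f_i(1)+g_i(k),\qquad f_i(2k)\le2f_i(k).$$
Since $\gamma\ge2$ and $f_i(1+k)=f_i(1)+g_i(k)$, inequality (10) implies (2) with $\beta=1$, and Lemma 1 applies. The choice $\alpha=\sqrt5$ gives $\gamma=\sqrt5$, and the choice $\alpha=2$ gives $\gamma=7/3$. ∎

## VIII. Related Network Design Problems

The closest work is [1]. Its equilibrium is exact but requires a spanning star in $G_2$ and complete dependencies. Ours are approximate and require neither. The decision whether to build or to rely on a nearby builder, which remains in step 2 of Lemma 1, also appears in the selfish caching game of Chun et al. [10].

Cardinal and Hoefer [11] used facility location and covering algorithms to compute approximate equilibria of games in which the cost of a resource can be divided arbitrarily among the players. In the INDG one player pays for an entire edge, so each opening must be justified by that player's own requests. An edge also changes the distances between other nodes, which is the source of Theorem 1.

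The network creation game of Fabrikant et al. [4] has been studied with nonuniform interests [12] and with distance bounds [13]. For weighted host networks, Friedemann et al. [15] obtained approximate equilibria with general guarantees that grow with the edge price. These models start from an empty network, whereas the INDG contains two arbitrary fixed networks and permits edges only between them.

Several of our tools come from approximation algorithms. Meyerson and Tagiku [14] related shortcut design to clustering by attaching all shortcuts to one node. Theorem 2 builds on primal-dual facility location [5], its version with penalties [6], and the separation rule of Mettu and Plaxton [7]. Theorem 3 builds on the greedy algorithm and dual fitting analysis of Jain et al. [8], for which variants with rescaled offers appear in [16], [17]. Those analyses bound a single objective. Here a bound is needed for each player against a deviation that uses everyone else's facilities for free, and the availability rule and Lemma 3 provide it.

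## IX. Conclusion

We showed that every interconnection network design game has a $2$-approximate equilibrium with stretch $3$, and that no smaller factor can be guaranteed with any constant stretch. For concave losses we obtained a $\sqrt5$-approximate equilibrium without stretch. Both can be computed in polynomial time. These are guarantees of stability, and they do not bound social welfare.

Several questions remain open. For concave losses, the best factor without stretch lies between $2$ and $\sqrt5$, and we have not determined it. Our lower bound uses a capped loss, so it does not cover the uncapped sum of distances. For arbitrary benefit functions, the best stretch achievable in polynomial time with constant factors lies between $2$ and $3$ unless $\mathrm P=\mathrm{NP}$, and we do not know whether stretch is needed for existence alone. It would also be of interest to let the nodes of both networks act as players.
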